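\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \newline\par}
\def\reff#1{(\ref{#1})}
\def\T{^\top}
\def\R{\mathbb R}
\def\EE{\mathbb E\,}
\def\Pr{\mathbb P}
\def\Diag{\mathop{\rm Diag}}
\def\diag{\mathop{\rm diag}}
\def\norm#1{\|#1\|}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{titlepage}
{\Large \raggedright Exact bounds for minimizing random quadratic functions over the $\ell^p$-ball, $1<p<2$\par}
\bigskip
\noindent\rule{\textwidth}{0.75pt}

\begin{abstract}
\normalsize\noindent
For fixed rational $1<p<2$ we construct a hierarchy of lower bounds for the minimum of an indefinite quadratic function over the $\ell^p$-ball in $\R^n$. Each level is valid for all data. It can be evaluated to accuracy $\varepsilon$ by one SDP and a number of convex programs which is polynomial in $n$ and $1/\varepsilon$. We prove that for Wigner matrices with subgaussian entries, a level independent of $n$ has no gap at all, with probability $1-O(1/n)$. Such instances therefore admit a fully polynomial approximation scheme which also certifies global optimality to the accuracy requested. Exactness persists if an adversary adds any linear term, any negative-semidefinite matrix of bounded rank, and any matrix of spectral norm $O(n^{1-1/p})$. Under the planted clique hypothesis, the exponent $1-1/p$ cannot be increased for any bound computable in polynomial time. For $p=1$ and Gaussian data we show that the copositive bound is already exact with high probability.
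\end{abstract}

\noindent\rule{\textwidth}{0.75pt}
\end{titlepage}
\setcounter{page}{1}

\section{Introduction}

Let $B_p=\{y\in\R^n:\norm y_p\le1\}$. For a symmetric $n\times n$ matrix $C$ and $c\in\R^n$ we consider
\begin{equation}\label{prob}
\alpha^*(C,c)=\min\{f(y):y\in B_p\}\,,\qquad f(y)=y\T Cy+2c\T y\,,
\end{equation}
and write $\alpha^*(C)$ if $c=0$. Except in the last section, $p$ is a fixed rational number with $1<p<2$, and
$$q=\frac p{p-1}\,,\qquad \theta=\frac2p-1=1-\frac2q\in(0,1)\,.$$
We denote by $\norm C$ the spectral norm and by $\norm C_{\max}$ the largest absolute value of an entry.

Nesterov \cite{NWY} pointed out that useful SDP bounds were lacking for this range of $p$. Bomze, Frommlet and Rubey \cite{BFR} studied the copositive bound for $p=1$ and found it exact on about $95\%$ or more of their random instances. For $1<p<2$ they proposed to multiply it by $n^{2/q}$, as an alternative to the eigenvalue bound $\lambda_{\min}(C)$; see \cite{XGH} for a further relaxation. This suggests the question treated here: is there a tractable bound for $1<p<2$ which is typically exact, as the copositive bound appears to be for $p=1$?

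The two bounds just mentioned are far from having this property. For the Gaussian orthogonal ensemble (GOE), Chen and Sen \cite{CS} determined the limit of $n^{-1/q}\alpha^*(C)$, a negative constant, and showed that near-optimal points consist of one large coordinate and a flat remainder. So both bounds miss the optimum by a power of $n$, at least of order $n^{1/4}$ if $p=4/3$. The interpolation bound $-\norm C_{\max}^\theta\norm C^{1-\theta}$, in the spirit of Steinberg \cite{St}, comes within a factor $O((\log n)^{\theta/2})$. The result of \cite{CS} describes a typical instance, but provides no bound which is valid for a given one. For arbitrary data, constant-factor approximation is hard under the small-set expansion hypothesis \cite{BLN}; see \cite{Bh} for $p=1$, and \cite{HT} for recent algorithms for related matrix norms. For $p=\infty$ there is evidence that even on GOE data no tractable bound is asymptotically exact \cite{BKW}.

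We answer the question affirmatively, with ``tractable'' understood as polynomial time. We define bounds $\alpha_r(C,c)\le\alpha^*(C,c)$, $r\ge2$, which can be evaluated to accuracy $\varepsilon$ by solving $(n/\varepsilon)^{O(r)}$ convex programs. Our main result, Theorem~\ref{main}, concerns
$$C=W+A-L\,,$$
where $W$ is a subgaussian Wigner matrix, $\norm A=O(n^{1/q})$, and $L$ is positive-semidefinite of bounded rank and arbitrary magnitude. For some $r$ independent of $n$, with probability $1-O(1/n)$, we have $\alpha_r(C,c)=\alpha^*(C,c)$ for all such $A$ and $L$ and all $c$ simultaneously. The method is given only $C$ and $c$. In particular, this covers $\ell^p$-constrained principal component analysis in the spiked Wigner model at every signal strength. The level $r$ delivered by the proof is large, and we make no claim of practical efficiency.

The proof rests on a convexity phenomenon. Adding a small multiple of $\norm y_p^p$ to $f$ does not change the minimizers, but it makes $f$ convex except for the effect of boundedly many large coordinates and boundedly many linear forms. An SDP can verify this property.

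Section~\ref{sec:ref} describes the convexification and gives conditions under which it leaves no gap. Section~\ref{sec:bil} studies an SDP relaxation of an auxiliary bilinear problem, from which the bounds are assembled in Section~\ref{sec:bound}. Random data are treated in Section~\ref{sec:rand}, and Section~\ref{sec:lim} shows that the restriction on $A$ is conditionally sharp. We close with the case $p=1$.

\section{\label{sec:ref}Reformulation as a family of convex problems}

For $\lambda\ge0$ put
$$g_\lambda(y)=f(y)+\lambda(\norm y_p^p-1)\,,\qquad\beta_\lambda=\min\{g_\lambda(y):y\in B_p\}\,.$$
The value $\beta_\lambda$ is nonincreasing in $\lambda$, and
\begin{equation}\label{sandwich}
\alpha^*(C,c)-\lambda\le\beta_\lambda\le\alpha^*(C,c)\,.
\end{equation}
Small values of $\lambda$ in fact cost nothing. Let $M(C)=\max\{|y\T Cz|:y,z\in B_p\}$.

\begin{prop}\label{nogap}
Let $a=-\alpha^*(C)$.
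\begin{description}
\item[(a)] If $c=0$, then $\beta_\lambda=\min\{-a,-\lambda\}$.
\item[(b)] If $a>0$ and $\displaystyle\lambda<\frac a{40}\Big(\frac a{24M(C)}\Big)^{2/(p-1)}$, then $\beta_\lambda=\alpha^*(C,c)$ for every $c$.
\end{description}
\end{prop}

\begin{proof}
(a) For $\norm u_p=1$, the function $t\mapsto g_\lambda(\sqrt t\,u)=t\,u\T Cu+\lambda(t^{p/2}-1)$ is concave on $[0,1]$. Its minimum is therefore $\min\{u\T Cu,-\lambda\}$.

(b) It suffices to show that a minimizer $y$ of $g_\lambda$ has $\norm y_p=1$. Suppose not. Then $\nabla g_\lambda(y)=0$, so $\norm{\nabla f(y)}_q=\lambda p\norm y_p^{p-1}\le2\lambda$. Whenever $y+d\in B_p$ we have $\norm d_p\le2$, and hence
\begin{equation}\label{descent}
0\le g_\lambda(y+d)-g_\lambda(y)\le d\T Cd+5\lambda\,.
\end{equation}
Take $z\in B_p$ with $z\T Cz=-a$, and define $t\in(0,1)$ by $t^{p-1}=a/(24M(C))$. Since $p\le2$, all reals satisfy $|u+v|^p+|u-v|^p\le2|u|^p+2|v|^p$. Replacing $z$ by $-z$ if necessary, we may thus assume $\norm{y+tz}_p^p\le1+t^p$. With $\sigma=t^p/(1+t^p)$, the point $(1-\sigma)(y+tz)$ lies in $B_p$. It corresponds to $d=(1-\sigma)tz-\sigma y$. From $\sigma\le\min\{\frac12,t^p\}$ we get
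$$d\T Cd\le-\tfrac14t^2a+(2t\sigma+\sigma^2)M(C)\le-\tfrac14t^2a+3t^{1+p}M(C)=-\tfrac18t^2a\,.$$
As $\lambda<t^2a/40$, this contradicts~\reff{descent}.
\end{proof}

Larger values of $\lambda$, on the other hand, make $\beta_\lambda$ computable. Suppose that we know $\kappa,\tau\ge0$ and a matrix $R$ with at most $r$ rows $R_j$ such that
\begin{equation}\label{cert}
z\T Cz\ge-\kappa\norm z_p^2-\tau\norm z_2^2-\norm{Rz}_2^2\quad\mbox{for all }z\in\R^n\,.
\end{equation}
Convexification by separable terms is familiar from the $\alpha$BB method \cite{AMF}, and searching a grid in a few concave directions goes back to Vavasis \cite{Va}. The point of the next result is that the $\ell^p$-constraint itself supplies the required curvature in all but $r$ coordinates.

\begin{thm}\label{convex}
Assume~\reff{cert} and let $\lambda=2(\kappa+\tau r^{-\theta})/(p(p-1))$. For every integer $N\ge1$ there is an explicit family ${\cal F}$ of at most $n^r(2N+1)^{2r}$ differentiable functions, convex on $B_p$, such that for all $y\in B_p$
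$$0\le\min_{F\in{\cal F}}F(y)-g_\lambda(y)\le\frac1{N^2}\Big(\lambda r^2+\sum_j\norm{R_j}_q^2\Big)\,.$$
\end{thm}

\begin{proof}
Let $\eta=r^{-1/p}$, so that $\eta^{p-2}=r^\theta$. Let $\psi$ be the even $C^2$ function which vanishes on $[-\eta,\eta]$ and has $\psi''(t)=p(p-1)(r^\theta-|t|^{p-2})$ elsewhere. Then $0\le\psi''\le2r^\theta$. We claim that
$$F_0(y)=g_\lambda(y)+\lambda\sum_i\psi(y_i)+\norm{Ry}_2^2$$
is convex on $B_p$. Along a segment in $B_p$ with direction $z$, it is continuously differentiable. At all but finitely many points $y$ of the segment, its second derivative equals
$$2z\T Cz+2\norm{Rz}_2^2+\lambda p(p-1)D\,,\qquad D=\sum_{i:\,z_i\ne0}z_i^2\max\{|y_i|^{p-2},r^\theta\}\,.$$
Clearly $\norm z_2^2\le r^{-\theta}D$. H\"older's inequality gives
$$\norm z_p^p=\sum_{i:\,z_i\ne0}\big(z_i^2|y_i|^{p-2}\big)^{p/2}\big(|y_i|^p\big)^{1-p/2}\le D^{p/2}\,.$$
So by~\reff{cert} the second derivative is at least $[\lambda p(p-1)-2(\kappa+\tau r^{-\theta})]D=0$, which proves the claim.

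Let ${\cal G}=\{-1,-1+\frac1N,\ldots,1\}$. Let $w$ range over the vectors in ${\cal G}^n$ with at most $r$ nonzero coordinates, and $v$ over the vectors with $v_j\in\norm{R_j}_q\,{\cal G}$. The family ${\cal F}$ consists of the functions
$$F_{w,v}(y)=g_\lambda(y)+\lambda\sum_i\big[\psi(y_i)-\psi(w_i)-\psi'(w_i)(y_i-w_i)\big]+\norm{Ry-v}_2^2\,.$$
Each differs from $F_0$ by an affine function, and each dominates $g_\lambda$ because $\psi$ is convex.

A point $y\in B_p$ has fewer than $r$ coordinates with $|y_i|>\eta$. For these choose $w_i$ within $1/N$ of $y_i$, which makes the bracket at most $r^\theta/N^2$. For the others choose $w_i=0$, which makes the bracket zero. Finally, $|(Ry)_j|\le\norm{R_j}_q$, so $v_j$ can be chosen within $\norm{R_j}_q/N$ of $(Ry)_j$.
\end{proof}

\section{\label{sec:bil}SDP bounds for bilinear problems\\ over flat vectors}

To establish~\reff{cert} we shall split $z$ into pieces whose entries have comparable size. For an integer $1\le s\le n$ let
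$$K_s=\{v\in\R^n:\norm v_1\le1,\ \norm v_\infty\le1/s\}\,.$$
We need upper bounds on $|v\T Zv'|$ for symmetric $Z$, $v\in K_s$ and $v'\in K_t$.

As in \cite{BFR}, we double the dimension by means of $V=[I_n,-I_n]$ and $Q=V\T ZV$. Every $v\in K_s$ equals $Vu$ for a probability vector $u\in\R^{2n}$ with entries at most $1/s$. Indeed, choose $w$ with $|v_i|\le w_i\le1/s$ and $\sum_iw_i=1$, and let $u$ consist of $(w+v)/2$ and $(w-v)/2$. Note that $\norm u_2^2\le1/s$.

Fix $r\ge2$. Consider the joint distributions of indices $I_1,\ldots,I_r,J_1,\ldots,J_r$ in $\{1,\ldots,2n\}$ with the following properties, where $\Sigma=(I_2,\ldots,I_r,J_2,\ldots,J_r)$.
\begin{description}
\item[(P1)] The distribution is invariant under permutations of the $I_l$, and also under permutations of the $J_l$.
\item[(P2)] $\Pr(I_1=I_2)\le1/s$ and $\Pr(J_1=J_2)\le1/t$.
\item[(P3)] For each value $\sigma$, the matrix $Y^\sigma$ with entries $\Pr(I_1=i,J_1=j,\Sigma=\sigma)$ has nuclear norm at most $\Pr(\Sigma=\sigma)/\sqrt{st}$.
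\end{description}
Let $d_{s,t}(Z)$ be the maximum of $\EE Q_{I_1J_1}$ over these distributions; we suppress $r$ in the notation. This is the value of an SDP of size $n^{O(r)}$. It is sublinear in $Z$ and symmetric in $s$ and $t$.

If $v=Vu$ and $v'=Vu'$ as above, then independent samples $I_l$ from $u$ and $J_l$ from $u'$ satisfy (P1)--(P3), and $\EE Q_{I_1J_1}=v\T Zv'$. Since $K_s=-K_s$ and $\norm Q=2\norm Z$, we obtain
\begin{equation}\label{basic}
|v\T Zv'|\le d_{s,t}(Z)\le\min\Big\{\norm Z_{\max},\frac{2\norm Z}{\sqrt{st}}\Big\}\quad\mbox{for }v\in K_s,\ v'\in K_t\,.
\end{equation}

For a random sign matrix and $st\approx n$, both terms on the right are of order one. We need an arbitrarily small constant there. Alon, Krivelevich and Sudakov \cite{AKS} gained such a constant for hidden cliques by guessing a few vertices and passing to their common neighbourhood; see also \cite{FK}. The next lemma carries out this idea within the relaxation. Let $\norm Z_{(k)}$ be the largest spectral norm of a submatrix of $Z$ with at most $k$ rows and at most $k$ columns.

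\begin{lem}\label{seed}
Let $\norm Z_{\max}\le B$ and $r,s,t\ge r_0$. Then for all $\gamma>0$ and $k\ge1$,
$$d_{s,t}(Z)\le B\Big(4\gamma+\frac2{\gamma r_0}\Big)+\frac2{\sqrt{st}}\Big(\norm Z_{(k)}+\frac{16\norm Z^3}{r_0\gamma^2B^2k}\Big)\,.$$
\end{lem}

\begin{proof}
By homogeneity assume $B=1$, and fix a feasible distribution. The function $\chi(x)=\min\{1,\max\{0,|x|/\gamma-1\}\}$ is $(1/\gamma)$-Lipschitz, vanishes on $[-\gamma,\gamma]$, and satisfies $|x(1-\chi(x))|\le2\gamma$. Define vectors depending only on $\Sigma$ by
$$a_j=\frac1r\sum_{l=2}^rQ_{I_lj}\,,\quad h_j=\chi(a_j)\,,\quad b_i=\frac1r\sum_{l=2}^rQ_{iJ_l}h_{J_l}\,,\quad g_i=\chi(b_i)\,.$$
We estimate the expectations of the three terms in
$$Q_{I_1J_1}=Q_{I_1J_1}(1-h_{J_1})+Q_{I_1J_1}h_{J_1}(1-g_{I_1})+g_{I_1}Q_{I_1J_1}h_{J_1}\,.$$

The number $\bar a=\frac1r\sum_{l=1}^rQ_{I_lJ_1}$ is within $1/r$ of $a_{J_1}$ and is symmetric in $I_1,\ldots,I_r$. By (P1), the first expectation is at most
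$$\EE\big[Q_{I_1J_1}(1-\chi(\bar a))\big]+\frac1{\gamma r}=\EE\big[\bar a(1-\chi(\bar a))\big]+\frac1{\gamma r}\le2\gamma+\frac1{\gamma r}\,.$$
The vector $h$ does not depend on the $J_l$. Hence $\bar b=\frac1r\sum_{l=1}^rQ_{I_1J_l}h_{J_l}$ is symmetric in $J_1,\ldots,J_r$, and it is within $1/r$ of $b_{I_1}$. The same argument gives the same bound for the second expectation.

By (P3), the third expectation is at most $\EE\norm{\Diag(g)\,Q\Diag(h)}/\sqrt{st}$. We have $a=Qu$ with $u=\frac1r\sum_{l\ge2}e_{I_l}$, where $e_i$ is the $i$-th unit vector, and (P1) and (P2) give $\EE\norm u_2^2\le1/r+1/s\le2/r_0$. So the expected size of the support of $h$ is at most
$$\gamma^{-2}\,\EE\norm a_2^2\le8\norm Z^2/(r_0\gamma^2)\,.$$
The same holds for $g$, since $0\le h_j\le1$. By Markov's inequality, both supports have size at most $k$, except with probability at most $16\norm Z^2/(r_0\gamma^2k)$. If they do, then $\norm{\Diag(g)\,Q\Diag(h)}\le\norm Q_{(k)}\le2\norm Z_{(k)}$. In any case this norm is at most $2\norm Z$. Adding the three estimates proves the lemma.
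\end{proof}

\section{\label{sec:bound}SDP-based bounds\\ for the $\ell^p$-constrained problem}

Let $a,b$ range over $0,\ldots,\lfloor\log_2n\rfloor$, and define the matrices
$$\Gamma(Z)=\big[2^{(a+b)/q}\,d_{2^a,2^b}(Z)\big]_{a,b}\,,\qquad\Lambda=\Diag\big(2^{-a\theta}\big)_a\,.$$
For $z\in\R^n$ let $z^*_1\ge\ldots\ge z^*_n$ be the absolute values of its coordinates in decreasing order, and let $x(z)$ be the vector with coordinates $x_a(z)=2^{a/p}z^*_{2^a}$.

\begin{lem}\label{dyadic}
For all $y,z\in\R^n$ we have $|y\T Zz|\le x(y)\T\Gamma(Z)\,x(z)$, as well as
$$\norm{x(z)}_2^2\le4\norm z_p^2\quad\mbox{and}\quad x(z)\T\Lambda\,x(z)\le2\norm z_2^2\,.$$
\end{lem}

\begin{proof}
Let $z^{(a)}$ be the restriction of $z$ to the coordinates whose positions in the decreasing order lie in $[2^a,2^{a+1})$. Then $z^{(a)}\in2^az^*_{2^a}K_{2^a}=2^{a/q}x_a(z)K_{2^a}$, and the first assertion follows from~\reff{basic}. For every $m>0$, monotonicity gives $\sum_a2^a(z^*_{2^a})^m\le2\sum_i|z_i|^m$. With $m=2$ this is the last assertion. With $m=p$ it yields $\norm{x(z)}_2\le\norm{x(z)}_p\le2\norm z_p$.
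\end{proof}

For $r\ge2$, let $\lambda_r(C)$ be the optimal value of the following problem in symmetric matrices $Z,L,G$ and nonnegative numbers $\kappa,\tau_1,\tau_2,\nu$:
\begin{equation}\label{sdp}
\begin{array}{rl}
\min&\displaystyle\frac2{p(p-1)}\Big(\kappa+(\tau_1+\tau_2)r^{-\theta}+\nu r^{-2/q}\Big)\\[2ex]
\mbox{s.t.}&C-Z+\tau_1I+L\succeq O\,,\quad L\succeq O\,,\quad\norm{\diag L}_{q/2}\le\nu\,,\\[1ex]
&G_{ab}\ge\Gamma_{ab}(Z)\mbox{ for all }a,b\,,\quad G\preceq\frac\kappa4I+\frac{\tau_2}2\Lambda\,.
\end{array}
\end{equation}
The uniform distribution satisfies all inequalities in the definition of $d_{s,t}$ strictly. By duality, the constraints $G_{ab}\ge\Gamma_{ab}(Z)$ are therefore semidefinite-representable, and so is the norm constraint since $q$ is rational \cite{BN}. Thus~\reff{sdp} is an SDP of size $n^{O(r)}$. Our bound of level $r$ is
$$\alpha_r(C,c)=\beta_{\lambda_r(C)}=\min\{f(y)+\lambda_r(C)(\norm y_p^p-1):y\in B_p\}\,.$$

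We count arithmetic operations on real numbers, including powers. The ellipsoid method solves each of our convex programs in a number of operations polynomial in its size and in the logarithm of the ratio of data magnitude to accuracy \cite{BN}. Any feasible solution of~\reff{sdp} may be used below, with its objective value in place of $\lambda_r(C)$, so an exact solution of the SDP is not required.

\begin{thm}\label{alg}
Let $C$ and $c$ be arbitrary, $0<\varepsilon\le1$, and $\lambda=\lambda_r(C)>0$. By solving~\reff{sdp} and $(2rn/\varepsilon)^{O(r)}$ convex programs over $B_p$, we obtain a point $\hat y\in B_p$ and a number $\ell$ with
$$\ell\le\alpha_r(C,c)\le\ell+\varepsilon\lambda\quad\mbox{and}\quad\alpha_r(C,c)\le\alpha^*(C,c)\le f(\hat y)\le\ell+(1+\varepsilon)\lambda\,.$$
If $\beta_{2\lambda}=\alpha^*(C,c)$, then $\alpha_r(C,c)=\alpha^*(C,c)$ and $f(\hat y)\le\ell+2\varepsilon\lambda$.
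\end{thm}

\begin{proof}
By Lemma~\ref{dyadic}, the constraints of~\reff{sdp} imply
$$z\T Cz\ge-\kappa\norm z_p^2-(\tau_1+\tau_2)\norm z_2^2-z\T Lz\,.$$
We replace $L$ by a matrix of low rank, using a weighting similar to the one in \cite{BH}. Let $l_i$ be the columns of $L^{1/2}$ and $S=\sum_i\norm{l_i}_2^{q-2}l_il_i\T$. The trace of $S$ is $\sum_iL_{ii}^{q/2}\le\nu^{q/2}$. Let $u_j$, $j\le\min\{r,n\}$, be orthonormal eigenvectors for its largest eigenvalues, and let $P$ be the orthogonal projection onto their span. A unit vector $u$ with $Pu=0$ satisfies
$$\norm{L^{1/2}u}_q^q=\sum_i|l_i\T u|^q\le u\T Su\le\nu^{q/2}/r\,.$$
By duality, $\norm{(I-P)L^{1/2}z}_2^2\le\nu r^{-2/q}\norm z_p^2$. With rows $R_j=u_j\T L^{1/2}$ we get
$$z\T Lz\le\norm{Rz}_2^2+\nu r^{-2/q}\norm z_p^2\,.$$
So~\reff{cert} holds with the constants $\kappa+\nu r^{-2/q}$ and $\tau_1+\tau_2$, and Theorem~\ref{convex} applies with our value of $\lambda$. Moreover, $\norm{R_j}_q^2\le\nu\le\lambda r$. The error in that theorem is therefore at most $2\lambda r^2/N^2$.

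Take $N=\lceil2r/\sqrt\varepsilon\,\rceil$, minimize every member of ${\cal F}$ to within $\varepsilon\lambda/2$, and let $\hat y$ give the best value. Then $g_\lambda(\hat y)\le\beta_\lambda+\varepsilon\lambda$. Put $\ell=g_\lambda(\hat y)-\varepsilon\lambda$ and $\sigma=1-\norm{\hat y}_p^p$. We have $f(\hat y)=\ell+(\sigma+\varepsilon)\lambda$, and the displayed inequalities follow. If $\beta_{2\lambda}=\alpha^*(C,c)$, then $\beta_\lambda$ has the same value, and
$$\lambda\sigma=g_\lambda(\hat y)-g_{2\lambda}(\hat y)\le\beta_\lambda+\varepsilon\lambda-\beta_{2\lambda}=\varepsilon\lambda\,.$$
\end{proof}

If $\lambda_r(C)=0$, then $C\succeq O$ and~\reff{prob} is convex. Otherwise the choice $Z=L=O$, $\tau_1=-\lambda_{\min}(C)$ is feasible in~\reff{sdp}, and Proposition~\ref{nogap}(a) gives
\begin{equation}\label{worst}
\alpha_r(C,0)\ge\min\Big\{\alpha^*(C)\,,\ \frac{2r^{-\theta}}{p(p-1)}\,\lambda_{\min}(C)\Big\}\,.
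\end{equation}
So on every homogeneous instance, the bound is either exact or better than the eigenvalue bound by a factor at least $p(p-1)r^\theta/2$.

\section{\label{sec:rand}Random data matrices}

Fix $K\ge1$. By a {\em Wigner matrix} we mean a symmetric $n\times n$ matrix $W$ whose entries on and above the diagonal are independent, have mean zero and satisfy $\EE\exp(W_{ij}^2/K^2)\le2$, with variance one off the diagonal. This includes the GOE and random sign matrices. The constants $K_1,K_2,\ldots\ge1$ depend only on $p$ and $K$, and $n$ is assumed to be large.

We use the following result of Bandeira and van Handel \cite[Corollary~3.12 and Remark~3.13]{BvH}. Let $X$ be symmetric, with independent centered entries on and above the diagonal which are bounded by $m$, and let $\sum_j\EE X_{ij}^2\le\sigma^2$ for all $i$. Then, with an absolute constant $c_0>0$,
\begin{equation}\label{bvh}
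\Pr(\norm X\ge5\sigma+u)\le n\exp(-c_0u^2/m^2)\quad\mbox{for all }u>0\,.
\end{equation}

\begin{lem}\label{event}
With probability $1-O(1/n)$, a Wigner matrix has the following properties.
\begin{description}
\item[(a)] $\norm W_{\max}\le2K\sqrt{\log n}$ and $\sum_{j\ge2}|W_{1j}|\ge n/K_1$.
\item[(b)] $\norm W_{(k)}\le K_1\sqrt{k\log(en/k)}$ for $1\le k\le n$; in particular, $\norm W\le K_1\sqrt n$.
\item[(c)] For each integer $h\ge1$ we can write $W=U_h+X_h$, with symmetric matrices satisfying $\norm{U_h}_{\max}\le h+K$ and $\norm{X_h}\le K_1h^{-2q}\sqrt n$.
\end{description}
\end{lem}

\begin{proof}
(a) Let $m=2K\sqrt{\log n}$. Each entry exceeds $m$ in absolute value with probability at most $2n^{-4}$. For $j\ge2$, H\"older's inequality gives $\EE|W_{1j}|\ge(\EE W_{1j}^4)^{-1/2}$, so the second assertion follows from Chebyshev's inequality.

(b) For fixed unit vectors $u$ and $v$, the variable $u\T Wv$ is subgaussian with a constant depending only on $K$. The norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form over two $\frac14$-nets of the sphere, each of size at most $9^k$ \cite[Section~4.4]{Ve}. There are at most $(en/k)^{2k}$ such submatrices. For large $K_1$, a union bound gives failure probability at most $(en/k)^{-2k}\le n^{-2}$ for each $k$.

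(c) Let $X_h$ be obtained by centering the entries $W_{ij}{\bf 1}\{h<|W_{ij}|\le m\}$, and let $U_h=W-X_h$. If (a) holds, then $\norm{U_h}_{\max}\le h+\max_{i,j}\EE|W_{ij}|\le h+K$. For $h\ge m$ we have $X_h=O$. For $h<m$, the entries of $X_h$ are bounded by $2m$ and have variance at most $h^{-4q}\,\EE|W_{ij}|^{4q+2}$. By~\reff{bvh}, $\norm{X_h}=O(h^{-2q}\sqrt n+\log n)$ with probability at least $1-n^{-2}$. The first term dominates because $h<m$, and a union bound over $h$ completes the proof.
\end{proof}

The rest of this section is deterministic: it applies to every $W$ with these three properties.

\begin{prop}\label{gamma}
Let $W$ be as in Lemma~\ref{event}. Then $M(W)\le4K_3n^{1/q}$. For every $\varepsilon>0$ there are $r_0$ and $\tau_0$, depending only on $p$, $K$ and $\varepsilon$, such that for all large $n$ and all $r\ge r_0$,
$$\Gamma(W)\preceq n^{1/q}(\varepsilon I+\tau_0\Lambda)\,.$$
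\end{prop}

\begin{proof}
Write $s=2^a$, $t=2^b$ and $\omega=|a+b-\log_2n|$. We first show that the entries of $\Gamma=\Gamma(W)$ decay geometrically in $\omega$. If $st\ge n$, then~\reff{basic} gives
$$\Gamma_{ab}\le2K_1\sqrt n\,(st)^{-\theta/2}=2K_1n^{1/q}2^{-\omega\theta/2}\,.$$
If $st<n$, take $h=\lceil2^{\omega/(2q)}\rceil$. Applying~\reff{basic} to $U_h$ and $X_h$ yields
$$d_{s,t}(W)\le h+K+2K_12^{\omega/2}h^{-2q}\le h+K+2K_1\,,$$
while $(st)^{1/q}=n^{1/q}2^{-\omega/q}$. With $\delta=\min\{\theta/2,1/(2q)\}$, both cases give
\begin{equation}\label{decay}
0\le\Gamma_{ab}\le K_2n^{1/q}2^{-\delta\omega}\,.
\end{equation}
Choose $K_3\ge2K_2/(1-2^{-\delta/2})$. All row sums of $\Gamma$, and hence $\norm\Gamma$, are then at most $K_3n^{1/q}$. Lemma~\ref{dyadic} gives the bound on $M(W)$.

Next let $0<\varepsilon_1<1$. We claim that for suitable $r_0$,
\begin{equation}\label{small}
\Gamma_{ab}\le\varepsilon_1^2n^{1/q}\quad\mbox{whenever }r,s,t\ge r_0\,.
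\end{equation}
By~\reff{decay}, we need only consider $n/T\le st\le Tn$, where $T$ depends on $p$, $K$ and $\varepsilon_1$. Apply~\reff{basic} to $X_h$, and apply Lemma~\ref{seed} to $U_h$ with $B=h+K$ and $k=\lceil\rho n\rceil\le2\rho n$, where $0<\rho<\frac12$. Since $\norm{U_h}\le2K_1\sqrt n$ and $\norm{U_h}_{(k)}\le\norm W_{(k)}+\norm{X_h}$, we obtain
$$d_{s,t}(W)\le B\Big(4\gamma+\frac2{\gamma r_0}\Big)+2K_1\sqrt T\Big(\sqrt{2\rho\log(e/\rho)}+2h^{-2q}+\frac{128K_1^2}{r_0\gamma^2B^2\rho}\Big)\,.$$
Choose $h$ large, then $\rho$ and $\gamma$ small, and finally $r_0$ large, so that the right-hand side is at most $\varepsilon_1^2T^{-1/q}$. This proves~\reff{small}.

Split an arbitrary vector as $x=x'+x''$, where $x'$ is supported on the indices with $2^a<r_0$, and $x''$ on the others. By the geometric mean of~\reff{decay} and~\reff{small}, the principal submatrix of $\Gamma$ on the latter indices has row sums at most $K_3\varepsilon_1n^{1/q}$. Therefore
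\begin{eqnarray*}
x\T\Gamma x&\le&K_3n^{1/q}\big(\varepsilon_1\norm{x''}_2^2+2\norm{x'}_2\norm{x''}_2+\norm{x'}_2^2\big)\\
&\le&K_3n^{1/q}\big(2\varepsilon_1\norm x_2^2+(1+\varepsilon_1^{-1})\,r_0^\theta\,x\T\Lambda x\big)\,.
\end{eqnarray*}
It remains to take $\varepsilon_1\le\varepsilon/(2K_3)$.
\end{proof}

We can now prove the main result. The matrices $A$ and $L$ and the vector $c$ in it may depend on $W$.

\begin{thm}\label{main}
Fix a rational $p\in(1,2)$ and $K\ge1$. There is an $r=r(p,K)$ such that, with probability $1-O(1/n)$, a Wigner matrix $W$ has the following property. For every symmetric $A$ with $\norm A\le Kn^{1/q}$, every $L\succeq O$ of rank at most $K$, and every $c\in\R^n$, the matrix $C=W+A-L$ satisfies
$$\alpha_r(C,c)=\alpha^*(C,c)\,.$$
Moreover, for every $0<\varepsilon\le1$, the feasible point $\hat y$ and the lower bound $\ell$ of Theorem~\ref{alg} satisfy $f(\hat y)-\ell\le\varepsilon|\alpha^*(C,c)|$.
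\end{thm}

\begin{proof}
Let $W$ be as in Lemma~\ref{event}, and put $C_0=W+A$ and $a=-\alpha^*(C)$. We first bound $a$ from below, using a point of the shape identified in \cite{CS}. Let $v_1=0$ and $v_j=n^{-1/p}\,{\rm sign}(W_{1j})$ for $j\ge2$. Then $v\in B_p$, $\norm v_2^2\le n^{-\theta}$ and $e_1\T Wv\ge n^{1/q}/K_1$. For $t=1/(KK_1)$, the point $y=(te_1-v)/2$ lies in $B_p$, and
\begin{eqnarray*}
4y\T C_0y&\le&\norm W_{\max}-\frac{2t}{K_1}n^{1/q}+K_1n^{1/2-\theta}+Kn^{1/q}(t^2+n^{-\theta})\\
&=&-\Big(\frac1{KK_1^2}-o(1)\Big)n^{1/q}\,,
\end{eqnarray*}
because $\frac12-\theta<\frac1q$. As $L\succeq O$, it follows that $n^{1/q}\le K_4a$.

Proposition~\ref{gamma} and $B_p\subseteq B_2$ now give $M(C_0)\le(4K_3+K)n^{1/q}\le K_5a$. Since $L\succeq O$,
$$M(L)=\max_{y\in B_p}y\T Ly\le a+M(C_0)\,,$$
and hence $M(C)\le(1+2K_5)a$. Write $L$ as a sum of at most $K$ matrices $w_jw_j\T$. Each satisfies $\norm{w_j}_q^2=\max_{y\in B_p}(w_j\T y)^2\le M(L)$, so
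$$\norm{\diag L}_{q/2}\le\sum_j\norm{w_j}_q^2\le K(1+K_5)a\,.$$

Apply Proposition~\ref{gamma} with a constant $\varepsilon_0$ to be chosen. For $r\ge r_0$, a feasible solution of~\reff{sdp} is given by $Z=W$, the matrix $L$, $G=\Gamma(W)$ and
$$\kappa=4\varepsilon_0n^{1/q}\,,\quad\tau_1=Kn^{1/q}\,,\quad\tau_2=2\tau_0n^{1/q}\,,\quad\nu=K(1+K_5)a\,.$$
Consequently
$$\frac{\lambda_r(C)}a\le\frac2{p(p-1)}\Big(4\varepsilon_0K_4+(K+2\tau_0)K_4r^{-\theta}+K(1+K_5)r^{-2/q}\Big)\,.$$
Choose first $\varepsilon_0$ and then $r$, both depending only on $p$ and $K$, so that the right-hand side is less than $\frac1{80}\big(24(1+2K_5)\big)^{-2/(p-1)}$. Then $2\lambda_r(C)$ satisfies the hypothesis of Proposition~\ref{nogap}(b), and the last part of Theorem~\ref{alg} applies. Finally, comparing $y$ with $-y$ shows that $\alpha^*(C,c)\le\alpha^*(C)$. Thus $2\lambda_r(C)\le a\le|\alpha^*(C,c)|$, which gives the stated accuracy.
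\end{proof}

If an arbitrarily large convex term is added to $W$, an additive guarantee remains.

\begin{thm}\label{additive}
For every $\varepsilon>0$ there is an $r=r(p,K,\varepsilon)$ such that, with probability $1-O(1/n)$, a Wigner matrix $W$ satisfies
$$\alpha^*(W+A,c)-\varepsilon n^{1/q}\le\alpha_r(W+A,c)\le\alpha^*(W+A,c)$$
for all $A\succeq-Kn^{1/q}I$ and all $c$.
\end{thm}

\begin{proof}
The solution of~\reff{sdp} used in the previous proof remains feasible, now with $L=O$ and $\nu=0$. For small $\varepsilon_0$ and large $r$ it shows that $\lambda_r(W+A)\le\varepsilon n^{1/q}$. Now use~\reff{sandwich}.
\end{proof}

\section{\label{sec:lim}Larger perturbations}

The exponent $1/q$ in the last two theorems is, conditionally, the limit of all polynomial-time methods. The {\em planted clique hypothesis} states that for no $\xi>0$ can a polynomial-time algorithm distinguish, with error probability tending to zero, between the random graph $G(n,\frac12)$ and the same graph with a clique planted on $\lceil n^{1/2-\xi}\rceil$ random vertices. Reductions from this problem are standard for sparse eigenvalues \cite{BR}, and shifted sign matrices were used for the $\ell^1$-ball in \cite{BMS}.

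\begin{prop}\label{sharp}
Let $W$ have zero diagonal and independent uniform signs above it. Let $0<\delta<\theta/2$, $\mu=\lceil n^{1/q+\delta}\rceil$ and $C=W+\mu I$. With probability $1-O(1/n)$,
$$|\alpha^*(C)|=O(n^{1/q-\delta})\,.$$
Assume the planted clique hypothesis, and let $\ell$ be a lower bound for $\alpha^*$ which is valid for all symmetric matrices and computable in polynomial time. Then for no $\zeta>0$ does $\ell(C)\ge-n^{1/q-\zeta}$ hold with probability tending to one.
\end{prop}

\begin{proof}
Let $z\in B_p$, and split it into the blocks $z^{(b)}$ of Lemma~\ref{dyadic}, for which $\norm{z^{(b)}}_2\le2^{b/2-b/p}$. We have
$$z\T Wz=\sum_b(z^{(b)})\T W\Big(z^{(b)}+2\sum_{a<b}z^{(a)}\Big)\,.$$
The vector in the last parentheses has fewer than $2^{b+1}$ nonzero entries and norm at most $2\norm z_2$. Lemma~\ref{event}(b) therefore gives
$$|z\T Wz|\le3K_1\norm z_2\sum_b2^{b/q}\sqrt{\log(en/2^b)}\le K_6n^{1/q}\norm z_2\,.$$
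Hence $z\T Cz\ge-K_6^2n^{2/q}/(4\mu)$, which is the first assertion.

Now encode a graph by a matrix $W$ with entries $-1$ on edges and $+1$ on non-edges. Take $0<\xi<\min\{\theta/2-\delta,q\zeta/2\}$ and $k=\lceil n^{1/2-\xi}\rceil$, so that $k\ge2(\mu+1)$ for large $n$. If there is a clique of size $k$, its indicator vector divided by $k^{1/p}$ shows that
$$\ell(C)\le\alpha^*(C)\le-(k-1-\mu)k^{-\theta}\le-\tfrac12k^{2/q}<-n^{1/q-\zeta}$$
for large $n$. Comparing $\ell(C)$ with $-n^{1/q-\zeta}$ would thus distinguish the two distributions.
\end{proof}

Under the hypothesis, then, a perturbation of norm about $n^{1/q+\delta}$ already forces a gap of a power of $n$. Nor can the error in Theorem~\ref{additive} be reduced to $n^{1/q-\zeta}$.

\section{Extension to the $\ell^1$-ball}

For $p=1$ the constraint supplies no curvature, and Section~\ref{sec:ref} does not apply. With $Q_C=V\T CV$ and the all-ones matrix $E$, the copositive bound of \cite{BFR} is the largest $\lambda$ for which $Q_C-\lambda E$ is the sum of a positive-semidefinite and a nonnegative matrix. On Gaussian data this bound suffices, in agreement with the simulations in \cite{BFR}. The proof adapts the argument of Chen \cite{Ch} for the standard simplex.

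\begin{prop}
Let $p=1$ and $c=0$, and let $C$ be a GOE matrix, with variance two on the diagonal and one elsewhere. Then the copositive bound equals $\alpha^*(C)$ with probability $1-O(n^{-1/2})$.
\end{prop}

\begin{proof}
Let $u=\sqrt{3.5\log n}$. A diagonal entry is at most $-u$ with probability of order $n^{-7/8}/u$. So $\alpha^*(C)\le\min_iC_{ii}\le-u$, except with probability $O(1/n)$. Join $i\ne j$ by an edge if $|C_{ij}|>u$. The expected number of pairs of adjacent edges is at most $4n^3e^{-u^2}=4n^{-1/2}$. With the stated probability, the edges therefore form a matching.

Group the $2n$ indices of $Q_C$ into blocks of size two or four according to the components of this graph. Outside the diagonal blocks, $Q_C-\alpha^*(C)E$ has entries $\pm C_{ij}-\alpha^*(C)\ge0$. This matrix is copositive, hence so are its diagonal blocks. By Diananda's theorem \cite{Di}, a copositive matrix of order at most four is the sum of a positive-semidefinite and a nonnegative matrix. So the copositive bound is at least $\alpha^*(C)$, and equality follows from its validity.
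\end{proof}

Our results do not settle the worst case. For arbitrary homogeneous data and fixed $r$, the ratio guaranteed by~\reff{worst} is still of order $n^\theta$, while Proposition~\ref{sharp} conditionally excludes only exponents below $\theta/2$. We do not know which exponent is the best that can be achieved in polynomial time.

\end{document}
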